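# Synchronization threshold for stochastic periodic orbits of the FitzHugh–Nagumo system with self-induced stochastic resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise can create a rhythm, and shared noise can synchronize existing rhythms. We determine when it does both in self-induced stochastic resonance (SISR). We consider finitely many identical, uncoupled FitzHugh–Nagumo units with unequal speeds on their two slow branches. Each fast variable receives white noise of strength $\sigma$, of which a fraction $\eta$ is private and the rest is common. We let $\sigma\to0$ with $\sigma\ln(1/\varepsilon)$ fixed in the SISR range, where $\varepsilon$ is the timescale ratio. Over $\sigma^{-2}$ cycles, the spike phases are proved to converge to Brownian motions with an explicit diffusion constant. On the phase circle these motions coalesce if $\eta/\sigma^3\to0$ and are independent if $\eta/\sigma^3\to\infty$. If the ratio has a positive finite limit, they are sticky Brownian motions, and we identify all their splitting rates and the fraction of coincident spikes. In particular, inputs whose correlation tends to one can produce asymptotically independent phases.

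## I. Introduction

Fluctuations organize the dynamics of many nonlinear systems. An excitable system can fire almost periodically under noise alone, as in coherence resonance [1]. When the noise acts on the fast variable of a fast-slow system, a different mechanism operates. The slow variable lowers a potential barrier until escape becomes likely, and the escape occurs at a nearly deterministic position. Freidlin [2] and Muratov *et al.* [3,4] analyzed this mechanism by large deviation theory, and it is known as self-induced stochastic resonance (SISR). Zhu and Nakao [5] improved the prediction of the resulting stochastic periodic orbit by a distance matching condition, which accounts for the different speeds on the two slow branches. One of their motivations was phase reduction. Zhu, Kato and Nakao [6] later constructed an effective phase equation and tested it numerically, for periodic forcing and for coupled units with independent noises.

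Noise also synchronizes. A repeated fluctuating input makes the spike times of a neuron reproducible [7], and weak common noise synchronizes uncoupled limit-cycle oscillators [8]. For limit cycles the effect is robust: when private noise is added, the distribution of the phase difference broadens but keeps its peak at zero [9]. That theory treats noise as a small perturbation of an existing cycle. It does not apply to SISR, where every transition is caused by a large deviation of the noise.

In this paper, we derive the joint phase dynamics of FitzHugh–Nagumo (FHN) units driven by correlated noise. We work in the small-noise SISR limit, with a fixed number of units and unequal branch speeds. The outcome is a sharp threshold: synchronization is lost when the private fraction $\eta$ of the noise exceeds the order $\sigma^3$, or equivalently $(\ln\varepsilon^{-1})^{-3}$.

The exponent has a simple interpretation. Private noise acts on an escape like a shift of the slow variable of order $\sqrt{\eta\sigma}$, while the escape rate varies on the scale $\sigma$. Two synchronized units therefore miss a joint transition with probability of order $\sqrt{\eta/\sigma}$. Their phase difference then performs a random walk with steps of order $\sigma$, which takes about $1/\sigma$ cycles on average to return. The two effects balance at $\eta\asymp\sigma^3$.

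Several ingredients have earlier origins. The escape statistics over a slowly lowered barrier go back to Kurkijärvi [10] and were used for SISR in Ref. [6]. The compression of phase differences by simultaneous jumps is the mechanism of fast threshold modulation [11]. The scale $\eta/\sigma$ is the one found by Hüsler and Reiss [12] for correlated Gaussian extremes. Norris and Turner [13] obtained coalescing Brownian motions from localized monotone maps of the circle. Our sticky limit belongs to the class of Howitt and Warren [14]. Warren [15], following Gawędzki and Horvai [16], found the same splitting rates, up to a factor, for particles in a smooth Brownian flow. In his model the critical private variance is the square of the correlation length, whereas here it is the cube. To our knowledge, neither the threshold nor the joint phase limit was known for noise-induced oscillations.

Section II introduces the system and states the results. Section III reduces each unit to a random phase map. Section IV computes the probability that private noise splits a joint transition. The main theorem is proved in Sec. V and discussed in Sec. VI. The appendices prove the supporting lemmas.

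## II. FitzHugh–Nagumo system with correlated noise

We consider $N$ copies of the FHN system of Ref. [5],

$$
dx_i=(f(x_i)-y_i)\,dt+\sqrt\sigma\,dW_i,\qquad dy_i=\varepsilon(x_i+a)\,dt, \tag{1}
$$

where $f(x)=x-x^3/3$ and $W_i=\sqrt{1-\eta}\,B_0+\sqrt\eta\,B_i$. Here $B_0,\dots,B_N$ are independent standard Brownian motions and $\eta\in[0,1]$.

For $|y|<2/3$, the $x$-nullcline has branches $x_l(y)<x_m(y)<x_r(y)$. The potential is $U(x;y)=yx-\int_0^xf$. Fix a transition position $y_*\in(0,2/3)$ and put $p=x_r(y_*)$ and $\bar p=x_r(-y_*)$, so that $1<p<\bar p<2$. At $y=-y_*$ the three branches are at $-p$, $p-\bar p$ and $\bar p$. The distance from the well to the saddle and the quasipotential barrier are

$$
S=2p-\bar p,\qquad \beta=2\,[U(p-\bar p;-y_*)-U(-p;-y_*)].
$$

Throughout, $N$, $y_*$ and $a$ are fixed, and $\sigma\to0$ with

$$
\varepsilon=e^{-\beta/\sigma},\qquad 0<a<p,\qquad \eta/\sigma^3\to\kappa\in[0,\infty]. \tag{2}
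$$

This covers oscillatory ($a<1$) and excitable ($a>1$) systems. Each unit starts at a fixed point of the left or right branch with $|y_i|<y_*$.

The limiting orbit descends the left branch to $-y_*$ and ascends the right branch to $y_*$. In the slow time $\varepsilon t$, its period is

$$
T=T_l+T_r,\qquad T_\alpha=\int_{-y_*}^{y_*}\frac{dy}{|x_\alpha(y)+a|}\quad(\alpha=l,r).
$$

We write $\alpha'$ for the branch opposite to $\alpha$, and define

$$
b_l=\frac1{2S(p-a)},\quad b_r=\frac1{2S(p+a)},\quad q_l=\frac{p-a}{\bar p+a},\quad q_r=\frac{p+a}{\bar p-a},
$$

$$
\hat b_\alpha=(1+q_\alpha)b_\alpha,\qquad D=\frac{\pi^2}{6}\big(\hat b_l^2+\hat b_r^2\big). \tag{3}
$$

Note that $T_r<T_l$ and $q_lq_r<1$.

One more constant comes from a Markov chain $(d_n)$ whose steps alternate between the types $l$ and $r$. A step of type $\alpha$ sends $d\ge0$ to

$$
d'=-q_\alpha d+\hat b_\alpha\Xi,\qquad \Xi\ge0,\qquad \mathbb P(\Xi>t)=\frac{e^{d/b_\alpha}-1}{e^{d/b_\alpha}-1+e^t}\quad(t\ge0). \tag{4}
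$$

The step from $d<0$ is the mirror image. Let $V_\alpha(d)=\lim_n\mathbb E|d_n|$ for the chain started at $d$ with a step of type $\alpha$. With $\mathcal E$ a standard exponential variable, put

$$
\Gamma=\mathbb EV_r(\hat b_l\mathcal E)+\mathbb EV_l(\hat b_r\mathcal E). \tag{5}
$$

Lemma 8 shows that $0<\Gamma<\infty$.

We next recall sticky Brownian motions. Let $\mathcal L$ be the space of continuous functions on $\mathbb R^N$ that are linear on each cell defined by a weak ordering of the coordinates. Let the rates $\theta(k{:}k')\ge0$ be symmetric and satisfy $\theta(k{:}k')=\theta(k+1{:}k')+\theta(k{:}k'+1)$. For $g\in\mathcal L$, define

$$
\mathcal Ag(z)=\sum_\Lambda\ \sum_{\emptyset\ne I\subsetneq\Lambda}\theta(|I|{:}|\Lambda\setminus I|)\,\nabla_{\mathbf 1_I-\mathbf 1_{\Lambda\setminus I}}\,g(z).
$$

Here $\Lambda$ runs over the clusters of equal coordinates of $z$, and the derivatives are one-sided. Howitt and Warren [14] proved that, for each starting point, there is exactly one law of a continuous process $\varphi$ such that

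$$
g(\varphi)-\int\mathcal Ag(\varphi)\,ds\ \text{ is a martingale for all }g\in\mathcal L,\qquad d\langle\varphi_i,\varphi_j\rangle=D\,\mathbf 1_{\{\varphi_i=\varphi_j\}}ds. \tag{6}
$$

We call a continuous martingale $\varphi$ *sticky modulo $T$* if, for every $m\in\mathbb Z^N$, the process $\varphi-mT$ obeys the differential form of (6) while its coordinates have diameter less than $T$. This determines the law. Indeed, some lift always has diameter at most $T-T/N$. We can follow it until its diameter reaches $T-T/(2N)$, choose a new lift, and apply localization of martingale problems [17].

A *spike* is an arrival of $x_i$ at $1$ after a visit to $(-\infty,-1]$. Let $t^i_0<t^i_1<\cdots$ be the spike times in slow time, and let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (2). There are numbers $T_\sigma\to T$ such that the processes*

$$
\varphi_i^\sigma(s)=t^i_{\lfloor s/\sigma^2\rfloor}-\lfloor s/\sigma^2\rfloor T_\sigma,\qquad i=1,\dots,N,
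$$

*converge jointly in law, locally uniformly in $s$, to Brownian motions $\varphi_i$ with variance $Ds$.*

1. *If $\kappa=0$, they are coalescing Brownian motions modulo $T$.*
2. *If $0<\kappa<\infty$, they are sticky modulo $T$, with*
$$
\theta(k{:}k')=\Gamma\sqrt{\frac{\beta\kappa}2}\;\omega_{kk'},\qquad \omega_{kk'}=\int_{\mathbb R}\Phi(t)^k(1-\Phi(t))^{k'}dt. \tag{7}
$$
3. *If $\kappa=\infty$, they are independent.*

**Corollary 2.** *Assume (2), and choose a tolerance in slow time that tends to zero and is at least $\sqrt\varepsilon$. Among the first $\lfloor s/\sigma^2\rfloor$ spikes of unit 1, the fraction that have a spike of unit 2 within this tolerance converges in law to $s^{-1}\int_0^s\mathbf 1_{\{\varphi_1-\varphi_2\in T\mathbb Z\}}ds'$. As $s\to\infty$, this limit tends almost surely to*

$$
\left(1+\frac{\Gamma T}{D}\sqrt{\frac{2\beta\kappa}{\pi}}\right)^{-1}. \tag{8}
$$

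Below, $c$ and $C$ are positive constants independent of $\sigma$. A quantity is *negligible* if it has a deterministic bound that is $O(\sigma^k)$ for every $k$; we write $O(\sigma^\infty)$. We put

$$
w=\sqrt\sigma,\qquad L=\exp(\sigma^{-3/4}),
$$

and call $|y+y_*|\le10w$ the *critical range*.

## III. Phase map of the SISR oscillator

We describe escape from the left branch. The right branch follows from the symmetry $(x,y,a,W)\mapsto-(x,y,a,W)$.

Fix a large $R$. Let $F$ be a $C^2$ function with bounded first and second derivatives such that $F=f$ on $[-R,0]$, $F(x)=x$ for $x\ge0$, and $F'\le-1$ for $x\le-R$. For frozen $y$, consider

$$
dX^y=(F(X^y)-y)\,dt+\sqrt\sigma\,dW,\qquad X^y_0=-p. \tag{9}
$$

Since $\partial_yX^y_L\le-c$, there is a unique number $\Theta(W)$ with $X_L^{\Theta(W)}=0$. It is the largest $y$ at which this piece of noise produces an escape. Put $h(y)=\mathbb P(\Theta\ge y)$.

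**Lemma 3.** *There is a function $\lambda$ with $\lambda(-y_*)\asymp\varepsilon$ such that, uniformly in the critical range,*

$$
h(y)=\lambda(y)\,(L+O(\sigma^{-3})),\qquad (\ln\lambda)'(y)=-\frac{2S+o(1)}\sigma .
$$

Appendix A defines uniformly Lipschitz functions $\bar x_\alpha=x_\alpha+O(\sqrt\sigma)$, the mean positions in the wells. In slow time, let

$$
Y_\alpha'=\bar x_\alpha(Y_\alpha)+a,\qquad Y_l(0)=-y_*,\qquad Y_r(0)=y_*.
$$

A unit that arrives on branch $\alpha$ at slow time $\tau$ receives the *label* $u$ defined by $y=Y_\alpha(\tau-u)$. Thus $u$ is the time at which it is due at the transition position.

Divide the fast time into blocks of length $L$, starting at the slow times $\hat t_j=j\varepsilon L$. Let $\Theta_j(W)$ be $\Theta$ applied to the increments of $W$ in block $j$. These variables are independent and identically distributed. Define

$$
J_l(u;W)=\min\{\hat t_j\in[u-w,u+w):\ \Theta_j(W)\ge Y_l(\hat t_j-u)\},
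$$

with the value $u+w$ if the set is empty. Define $J_r$ in the same way with $-W$ and $-Y_r$. Both functions are nondecreasing in $u$. They depend only on the noise in the *window* $[u-w,u+2w]$. Finally, put

$$
\Psi_\alpha(\tau)=\tau-Y_{\alpha'}^{-1}(Y_\alpha(\tau)).
$$

Uniformly for $|\tau|\le w$,

$$
\Psi_\alpha=T_{\alpha'}+o(1),\qquad \Psi_\alpha'=1+q_\alpha+o(1). \tag{10}
$$

**Lemma 4.** *Fix a small $\delta>0$. Suppose that at a stopping time a unit is within $\delta$ of branch $\alpha$, that $|y|\le y_*+10w$, and that $y$ is bounded away from the transition position of this branch. Let $u$ be its label. Outside an event of negligible conditional probability, the following hold. We have $J_\alpha(u)<u+w$, and $x$ first reaches $0$ in the block starting at $J_\alpha(u)$. It then crosses to within $\delta$ of the other branch in bounded fast time, and its new label is*

$$
u+\Psi_\alpha(J_\alpha(u)-u)+O(\sigma^\infty). \tag{11}
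$$

Both lemmas are proved in Appendix A. From now on we omit $\alpha$ when the branch is fixed.

The law of $J$ follows directly. Let $h_j$ be the probability that block $j$ meets the condition in the definition of $J$. For the left branch and $|\tau|<w$, Lemma 3 gives

$$
\mathbb P(J>u+\tau)=\prod_{u-w\le\hat t_j\le u+\tau}(1-h_j)=e^{-H(\tau)}+O(\sigma^\infty),\qquad H(\tau)=\frac1\varepsilon\int_{-w}^\tau\lambda(Y_l). \tag{12}
$$

Here $H'(0)\asymp1$ and $(\ln H')'=(1+o(1))/(\sigma b)$. Define $\tau_\sigma=O(\sigma\ln\sigma^{-1})$ by $H'(\tau_\sigma)=1/(\sigma b)$. Then, uniformly in $u$,

$$
\mathbb P\left(\frac{J-u-\tau_\sigma}{\sigma b}>x\right)\to\exp(-e^x). \tag{13}
$$

The product in (12) gives uniform exponential tails, so all moments converge. The limiting Gumbel law has variance $\pi^2/6$. By (12), the means of $J-u$ and $\Psi(J-u)$ depend only negligibly on $u$. Let $\mu_\alpha$ be the latter mean at one fixed label, and set $T_\sigma=\mu_l+\mu_r$.

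## IV. Splitting of transitions by private noise

The sensitivity of an escape to the noise is described by

$$
G(t)=\exp\int_t^LF'(X^\Theta_{t'})\,dt',\qquad 0\le t\le L.
$$

By the implicit function theorem, $\Theta$ is a $C^1$ function of the path $W$. Its derivative in a direction $W'$ is

$$
\sqrt\sigma\,\frac{\int_0^LG\,dW'}{\|G\|_1}. \tag{14}
$$

Since $\ln G$ is uniformly Lipschitz, $\|G\|_2\le C\|G\|_1$ for every path. The next lemma, proved in Appendix B, gives the sharp constant for the paths that matter.

**Lemma 5.** *For every $\gamma>0$ there is $c>0$ such that, for small $\sigma$ and outside an event of probability $e^{-(\beta+c)/\sigma}$,*

$$
\frac{\|G\|_2^2}{\|G\|_1^2}\le\frac{\beta}{2S^2}+\gamma\qquad\text{whenever }\Theta\text{ is in the critical range.}
$$

We now show that, to leading order, an escape is as stable under a perturbation of the noise as any event of the same probability can be.

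**Proposition 6.** *The following hold uniformly in the critical range.*

*(a) For any $\eta$, the events $A_i=\{\Theta(W_i)\ge y_i\}$ satisfy*

$$
\mathbb P(A_1\triangle A_2)\ge c\min\{1,\sqrt{\eta/\sigma}\}\,(\mathbb P(A_1)+\mathbb P(A_2)).
$$

*(b) Let $\kappa<\infty$ and $k,k'\ge1$. The probability that $\Theta(W_i)\ge y$ for $k$ specified units and $\Theta(W_i)<y$ for $k'$ other specified units is*

$$
\sigma h(y)\big(\sqrt{2\beta\kappa}\,\omega_{kk'}+o(1)\big).
$$

*Proof.* The case $\eta=0$ is trivial. Put $h=h(y)$ and $Q=\mathbb P(\Theta(W_1)\ge y\mid B_0)$. Define $z$ by $1-\Phi(z)=h$. By Lemma 3, $z^2=(2\beta+o(1))/\sigma$.

Borell's theorem [18] states that, for two Gaussian vectors with scalar correlation $\rho\ge0$, the probability that they lie in two sets of given Gaussian measures is maximized by parallel half-spaces. It is independent of dimension and so holds for Brownian paths. Since

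$$
\mathbb E(Q-t)^+=\sup_{A'}\big[\mathbb P(\Theta(W_1)\ge y,\ B_0\in A')-t\,\mathbb P(B_0\in A')\big],
$$

it implies $\mathbb E(Q-t)^+\le\mathbb E(Q_0-t)^+$ for all $t$. Here $Q_0=\Phi((\sqrt{1-\eta}\,\mathsf N-z)/\sqrt\eta)$ with $\mathsf N$ standard normal. The means are equal, so $\mathbb E\psi(Q)\ge\mathbb E\psi(Q_0)$ for concave $\psi$. If $\psi$ is also smooth and vanishes at $0$ and $1$, a change of variables gives

$$
\mathbb E\psi(Q)\ge\frac{\Phi'(z)\sqrt\eta}{\sqrt{1-\eta}}\int\psi(\Phi(t))\exp\left(-\frac{\eta z^2+2z\sqrt\eta\,t+\eta t^2}{2(1-\eta)}\right)dt. \tag{15}
$$

Recall that $\Phi'(z)\sim zh$.

For (a), the bound $\mathbb EQ_1Q_2\le\frac12\mathbb E(Q_1^2+Q_2^2)$ gives $\mathbb P(A_1\triangle A_2)\ge\sum_i\mathbb EQ_i(1-Q_i)$. If $\eta\le\sigma$, apply (15). For larger $\eta$, use that $\mathbb EQ(1-Q)$ is nondecreasing in $\eta$, because the Ornstein–Uhlenbeck semigroup contracts $L^2$.

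For (b), dominated convergence in (15) yields

$$
\mathbb E\psi(Q)\ge\sigma h\left(\sqrt{2\beta\kappa}\int\psi(\Phi(t))\,dt-o(1)\right). \tag{16}
$$

We prove the reverse inequality for $\psi(Q)=Q(1-Q)$ by Gaussian interpolation, as in Ref. [19]. Let $W'$ be independent of $W$, and put $W^\vartheta=W\cos\vartheta+W'\sin\vartheta$. The pair $(W_1,W_2)$ has the law of $(W^0,W^{\vartheta_0})$, where $\vartheta_0=\arccos(1-\eta)\sim\sqrt{2\eta}$. The path $\partial_\vartheta W^\vartheta$ is a Brownian motion independent of $W^\vartheta$.

Let $\chi$ rise linearly from $0$ at $y$ to $1$ at $y+\sigma^3$, and be constant elsewhere. By (14),

$$
\mathbb E|\chi(\Theta(W_1))-\chi(\Theta(W_2))|\le\vartheta_0\sqrt{\frac{2\sigma}\pi}\;\sigma^{-3}\,\mathbb E\left[\frac{\|G\|_2}{\|G\|_1};\ y\le\Theta<y+\sigma^3\right].
$$

The event on the right has probability $(2S+o(1))\sigma^2h$ by Lemma 3. Hence replacing $\chi$ by $\mathbf 1_{[y,\infty)}$ on the left costs $O(\sigma^2h)$. The exceptional event of Lemma 5 has probability $O(\sigma^\infty)h$. Therefore

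$$
2\,\mathbb EQ(1-Q)\le\sigma h\big(2\sqrt{2\beta\kappa/\pi}+o(1)\big).
$$

Since $\omega_{11}=1/\sqrt\pi$, this matches (16).

Finally, both functions $CQ(1-Q)\pm Q^k(1-Q)^{k'}$ are concave for large $C$. Applying (16) to each and subtracting the known term determines $\mathbb EQ^k(1-Q)^{k'}$, which is the probability in (b). ∎

We apply this to one step of the phase map. Two units have labels $u_1$ and $u_2=u_1+\sigma d$ on the same branch, and $J_i=J(u_i;W_i)$. Let $\sigma d'$ be the difference of their new labels, without the error in (11). By (10),

$$
d'-d=(1+q+o(1))\left(\frac{J_2-J_1}\sigma-d\right). \tag{17}
$$

**Lemma 7.** *(a) For any $\eta$, the variable $d'-d$ has uniform exponential tails, and*

$$
\mathbb E\min\{1,(d'-d)^2\}\ge c\,\varpi(d)-O(\sigma^\infty),\qquad \varpi(d)=\min\{1,|d|+\sqrt{\eta/\sigma}\}.
$$

*(b) Let $d_0'$ be the outcome when both units use the same noise. Then $\mathbb E|d_0'|\le C|d|+O(\sigma^\infty)$. Uniformly for bounded $d$, the law of $d_0'$ converges to (4), and $d_0'=-(q+o(1))d$ outside an event of probability $C|d|+O(\sigma^\infty)$.*

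*(c) Let $\kappa<\infty$, and let a group $\Lambda$ of units share one label. They fail to jump together with probability $O(\sigma)$. For $\emptyset\ne I\subsetneq\Lambda$, the probability that $\Lambda\setminus I$ jumps together first and $I$ jumps together later is*

$$
\sigma\big(\sqrt{2\beta\kappa}\,\omega_{|I|,|\Lambda\setminus I|}+o(1)\big).
$$

*If $\kappa>0$, the resulting label difference divided by $\sigma$ converges in conditional law to $\hat b\mathcal E$. For a pair, the outcome $\zeta$ of a step from $d=0$ satisfies*

$$
\mathbb Eg(\zeta)=\sigma\big(2\sqrt{2\beta\kappa/\pi}\;\mathbb Eg(\hat b\mathcal E)+o(1)\big) \tag{18}
$$

*for every even Lipschitz function $g$ with $g(0)=0$.*

*Proof.* Take $d\ge0$. In a block that is tested for both units, Lemma 3 shows that the success probabilities satisfy

$$
h_j^{(2)}/h_j^{(1)}=e^{-(1+o(1))d/b}+O(\sigma^\infty). \tag{19}
$$

(a) The tails follow from those in (13). Consider the blocks tested for unit 1 with $\hat t_j\le u_1+\tau_\sigma$. Their probabilities $h_j^{(1)}$ sum to $1+o(1)$, and both units survive all of them with probability at least $c$. By (19) and Proposition 6(a), exactly one unit succeeds in such a block with probability at least $(c\varpi(d)-O(\sigma^\infty))h_j^{(1)}$.

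Thus, with probability at least $c\varpi(d)-O(\sigma^\infty)$, one unit jumps alone by time $u_1+\tau_\sigma$. The other jump time then has its original law conditioned on an event of probability at least $c$. By (13), it avoids any given interval of length $c\sigma$ with probability at least $1/2$. Now use (17).

(b) By monotonicity, $\mathbb E|J_2-J_1|=\mathbb E(J_2-J_1)=\sigma d+O(\sigma^\infty)$. Given $J_1=\hat t_j$, the second unit jumps in the same block with probability (19). Otherwise it waits for its first later success. Thus $\mathbb P(J_2-J_1>\sigma bt)$ converges to

$$
(1-e^{-d/b})\int_0^\infty e^{-v}\exp\big(-ve^{-d/b}(e^t-1)\big)\,dv,
$$

which equals the probability in (4).

(c) By Proposition 6(b), the probability that the first jump occurs in block $j$ and involves exactly $\Lambda\setminus I$ is

$$
\sigma\big(\sqrt{2\beta\kappa}\,\omega_{|I|,|\Lambda\setminus I|}+o(1)\big)\,h_j\prod_{j'<j}\big(1-h_{j'}(1+O(\sigma))\big).
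$$

The factor starting at $h_j$ is at most $\mathbb P(J=\hat t_j)$, and as a distribution in $j$ it has the limit (13). The remaining units jump together with conditional probability $1-O(\sigma)$. The probability that their delay exceeds $\sigma bt$ tends to $\int_0^\infty e^{-v}e^{-v(e^t-1)}dv=e^{-t}$.

A delay longer than $\sigma x$ requires either a first jump before $u+\tau_\sigma-\sigma x/2$, or survival through blocks whose probabilities sum to at least $cx$. Hence a split with such a delay has probability at most $C\sigma e^{-cx}$. This gives the uniform integrability needed for (18). ∎

For $\kappa<\infty$, we can change first the label and then the noise of the second unit. This gives

$$
d'=d_0'+\zeta, \tag{20}
$$

where $d_0'$ and $\zeta$ have the laws in (b) and (c).

## V. Phase dynamics over many cycles

We need the following properties of the chain (4). They are proved in Appendix C.

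**Lemma 8.** *The functions $V_\alpha$ are even and Lipschitz, and $|d|\le V_\alpha(d)\le|d|+C\min\{1,|d|\}$. For a step of type $\alpha$, $\mathbb EV_{\alpha'}(d')=V_\alpha(d)$. As $K\to\infty$, $V_\alpha(K+x)-V_l(K)\to x$ locally uniformly in $x$.*

We now prove Theorem 1 on a fixed interval of $s$.

**Step 1: Brownian limits and their covariations.** Let $u_n^i$ be the successive labels of unit $i$, with $n$ even on the left branch. A unit that starts on the right begins with $n=-1$. If the conclusion of Lemma 4 ever fails, we continue the recursion (11) with zero error. Such a failure has negligible probability during the first $\sigma^{-3}$ steps. Without a failure, $t_n^i=u_{2n}^i+O(w)$.

Let $\mathcal F_\tau$ be the Brownian filtration in slow time. The label $u_{n+1}^i$ is known at time $u^i_n+2w$, and $u_{n+1}^i-u_n^i\ge T_r-o(1)$. Let $\xi_n^i$ be $\Psi(J-u_n^i)$ minus its conditional mean at time $u_n^i-w$. Then $|\xi_n^i|\le Cw$ and

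$$
u_n^i=z_i+\sum_{0\le n'<n}\mu_{n'}+\sum_{n'<n}\xi^i_{n'}+O(\sigma^\infty). \tag{21}
$$

Here $\mu_n$ alternates between $\mu_l$ and $\mu_r$, and the $z_i$ are deterministic and convergent.

The process $M_i(\tau)=\sum_n\mathbb E[\xi_n^i\mid\mathcal F_\tau]$ is a continuous martingale that varies only in the windows of unit $i$. By (10) and (13), its bracket over one window has conditional mean $\sigma^2(\pi^2\hat b^2/6+o(1))$. The second moment of this bracket is $O(\sigma^4)$, by the Burkholder–Davis–Gundy inequality. Hence the bracket of $M_i(Ts/\sigma^2)$ converges to $Ds$.

The vector $(z_i+M_i(Ts/\sigma^2))_i$ is therefore tight. Along a subsequence it converges, together with its brackets, to a continuous martingale $\varphi$ whose components are Brownian motions [20]. Since $u_n^i=(1+o(1))nT/2+O(1)$, Eq. (21) shows that $\varphi^\sigma$ has the same limit. It remains to identify $\varphi$.

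Put $Z=\varphi_j-\varphi_i$. The bracket $\langle M_i,M_j\rangle$ changes only when two windows overlap. By (21), $d\langle\varphi_i,\varphi_j\rangle$ is thus carried by the times at which $Z\in\{0,T_r,-T_r\}+T\mathbb Z$.

These three classes are distinct because $T_r\ne T_l$. When $Z$ is near either of the last two, the windows of unit $i$ on one of the branches overlap no window of unit $j$. Hence $d\langle Z\rangle\ge c\,ds$ there. The bracket of a continuous martingale does not charge a level set, so $Z$ spends zero time at these levels. The same fact gives $d\langle Z\rangle=0$ on $\{Z\in T\mathbb Z\}$. All the brackets are absolutely continuous, and we conclude that

$$
d\langle\varphi_i,\varphi_j\rangle=D\,\mathbf 1_{\{\varphi_j-\varphi_i\in T\mathbb Z\}}\,ds. \tag{22}
$$

**Step 2: Time spent near synchrony.** Fix a group $\Lambda$ and integers $m_i$. To study coincidences of the $\varphi_i-m_iT$, shift the index of unit $i$ by $2m_i$ and replace $z_i$ by $z_i-m_iT_\sigma$. We may thus take $m_i=0$, after discarding finitely many steps. Define

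$$
\Sigma_n=\min_{i\in\Lambda}u^i_n-w,\qquad \sigma d_n^i=z_i+M_i(\Sigma_n).
$$

The $\Sigma_n$ are stopping times, and the vector $\sigma\mathbf d_n$ is a martingale with steps $O(w)$.

Suppose that the labels $u_n^i$ have diameter at most $T_r/2$. Then they are all known at time $\Sigma_n$, all earlier windows have ended, and no window of index $n$ has begun. Their differences therefore equal those of $\sigma\mathbf d_n$ up to negligible errors, and Lemma 7 applies conditionally. If the diameter is larger, the number of unfinished earlier windows is at most a constant times the diameter. The two diameters then agree up to a factor $1+O(w)$. In particular, Lemma 7 applies whenever $\operatorname{diam}(\sigma\mathbf d_n)\le\rho_0:=T_r/4$.

For a pair, write $d_n=d_n^j-d_n^i$. All sums below run over $n\le2s/\sigma^2$. For $\sigma|x|\le\rho_0/2$, the submartingale $\sqrt{1+(d_n-x)^2}$ has mean at most $C/\sigma$. When $|d_n-x|\le1$, its conditional increment is at least $c\varpi(d_n)-O(\sigma^\infty)$, by Lemma 7(a). Thus

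$$
\sigma\,\mathbb E\sum_n\varpi(d_n)\mathbf 1_{\{|d_n-x|\le1\}}\le C. \tag{23}
$$

For $0<r\le1$ and $\rho\le\rho_0/2$, it follows that

$$
\sigma^2\,\mathbb E\,\#\{n:\ r<|d_n|\le\rho/\sigma\}\le C(\rho+\sigma)/r. \tag{24}
$$

Let $A_\Lambda(s)$ be the time up to $s$ during which all $\varphi_i$, $i\in\Lambda$, are equal. For fixed $r$, $k$ and $n_0$, we have, jointly with $\varphi^\sigma\to\varphi$,

$$
\frac{k\sigma^2}2\,\#\{n\equiv n_0\ (\mathrm{mod}\ k):\ \operatorname{diam}\mathbf d_n\le r\}\ \to\ A_\Lambda(s). \tag{25}
$$

Indeed, by (24) we may replace the indicator by a continuous cutoff of $\operatorname{diam}(\sigma\mathbf d_n)$ of width $\rho$. The resulting Riemann sum converges, and we then let $\rho\to0$.

If $\kappa=\infty$, Eq. (23) gives

$$
\sigma^2\,\mathbb E\,\#\{n:|d_n|\le1\}\le\frac{C\sigma}{\min\{1,\sqrt{\eta/\sigma}\}}\to0.
$$

So every pair spends zero time together. By (22) and Lévy's characterization, the $\varphi_i$ are independent. This proves part 3, and we assume $\kappa<\infty$ from now on.

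We need one more estimate, which uses $q_lq_r<1$. Put $g_\alpha(d)=\min\{\sqrt{q_\alpha}\,|d|,r\}$. If $\sqrt{q_\alpha}\,|d|\le r$, then (20), subadditivity of $g_{\alpha'}$ and Lemma 7 give

$$
\mathbb Eg_{\alpha'}(d')\le(\sqrt{q_lq_r}+o(1))\,g_\alpha(d)+Cr|d|+Cr\sigma+O(\sigma^\infty).
$$

For small $r$, the mean increment is therefore at most $-c|d|+Cr\sigma$. Elsewhere it is nonpositive, since $g_\alpha$ is at its maximum. Summing over $n$, and changing $r$ by a constant factor, we obtain

$$
\limsup_{\sigma\to0}\ \sigma\,\mathbb E\sum_n|d_n|\mathbf 1_{\{|d_n|\le r\}}\le Cr. \tag{26}
$$

**Step 3: Stickiness of a pair.** Write $V_\alpha=|d|+\tilde V_\alpha$. Let $\chi_K(d)$ equal $1$ for $|d|\le K$ and $0$ for $|d|\ge K+1$, with linear interpolation. Put

$$
V^K_\alpha=|d|+\chi_K\tilde V_\alpha+(1-\chi_K)\tilde V_l(K).
$$

These functions are Lipschitz uniformly in $K$. Let $E^K_\alpha(d)=\mathbb EV^K_{\alpha'}(d')-V_\alpha^K(d)$, computed for the chain (4).

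The functions $V^K_\alpha$ agree with the harmonic functions $V_\alpha$ on $[-K,K]$, and with a common affine function on each side of $[-K-1,K+1]$. The steps are centered and have exponential tails. Hence $|E_\alpha^K(d)|\le Ce^{-c||d|-K|}$. By the last statement of Lemma 8, $E_\alpha^K\to0$ uniformly where $|d|-K$ is bounded. Therefore

$$
e_K:=\sum_\alpha\sum_{x\in\mathbb Z}\ \sup_{[x,x+1]}|E_\alpha^K|\to0\qquad(K\to\infty).
$$

Now consider the conditional increments of $\sigma V^K(d_n)$ for the actual pair, with the type alternating with $n$. There are three cases.

- If $|d_n|\le r$, then (18), (20) and Lemma 7(b) show that the increment is
$$
\sigma^2\big(2\sqrt{2\beta\kappa/\pi}\ \mathbb EV^K_{\alpha'}(\hat b_\alpha\mathcal E)+o(1)\big)+O(\sigma|d_n|).
$$
By (26), the last terms have total expectation at most $Cr$ in the limit.
- If $r<|d_n|\le\rho_0/(2\sigma)$, the increment is $\sigma(E_\alpha^K(d_n)+o(1))$, uniformly on bounded sets. Beyond $K+1$ it is at most $C\sigma e^{-c(|d_n|-K)}$ in absolute value. By (23), the expected sum of the absolute values is at most $Ce_K/r$ in the limit.
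- If $|d_n|>\rho_0/(2\sigma)$, the increment vanishes, because $V^K$ is affine over the range of the step.

Also, $\sigma V^K(d_n)-|\sigma d_n|\to0$ uniformly. We multiply the increments over $[s_1,s_2]$ by a bounded continuous functional of the rescaled martingales up to a time before $s_1$, take expectations, and use (25) with $k=2$. Letting $\sigma\to0$, then $K\to\infty$, and then $r\to0$ shows that

$$
|\varphi_j-\varphi_i|-2\Gamma\sqrt{2\beta\kappa/\pi}\;A_{\{i,j\}}\quad\text{is a martingale.} \tag{27}
$$

The coefficient is $4\theta(1{:}1)$, as required by (6).

**Step 4: Larger groups.** Let $g\in\mathcal L$ depend on the coordinates in $\Lambda$. Assume first that $g$ is convex, nonnegative and invariant under common translations. We claim that

$$
g(\varphi)-\mathcal Ag(0)\,A_\Lambda\quad\text{is a submartingale}, \tag{28}
$$

where $\mathcal A$ is the operator for the group $\Lambda$. Thus

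$$
\mathcal Ag(0)=\Gamma\sqrt{2\beta\kappa}\sum_{\emptyset\ne I\subsetneq\Lambda}\omega_{|I|,|\Lambda\setminus I|}\,g(\mathbf 1_I).
$$

For $\kappa=0$, the claim follows from convexity. Let $\kappa>0$, and divide the steps into runs of length $2k$. Consider a run starting with $\operatorname{diam}\mathbf d_n\le r$. Compare it with a run that has the same noises, starts from equal labels, and omits the errors in (11). By repeated use of Lemma 7(b), the final configurations differ in mean by at most $C_k\operatorname{diam}\mathbf d_n+O(\sigma^\infty)$.

In the comparison run, Lemma 7(c) gives the probability that the first split occurs at a given step and has late group $I$. With conditional probability $1-O(k\sigma)$, neither of the two groups splits again during the run. By (20), their difference converges to the chain (4), started from $\hat b\mathcal E$. For a difference $d$,

$$
g(d\mathbf 1_I)=d^+g(\mathbf 1_I)+d^-g(\mathbf 1_{\Lambda\setminus I}).
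$$

We sum over $I$ and over the $2k$ possible steps, using the symmetry of $\omega$ and the definition (5). Since $g\ge0$, all other outcomes may be discarded. This gives

$$
\mathbb E[g(\mathbf d_{n+2k})-g(\mathbf d_n)\mid\mathcal F_{\Sigma_n}]\ge k\sigma\big(\mathcal Ag(0)-\gamma_k-o(1)\big)-C_k\operatorname{diam}\mathbf d_n,
$$

where $\gamma_k\to0$ as $k\to\infty$. On all other runs the conditional increment is nonnegative, because $\mathbf d_n$ is a martingale. Multiply by $\sigma$, sum over the runs, and apply (25) and (26). Letting $\sigma\to0$, then $r\to0$, and then $k\to\infty$ proves (28).

We finish with a convexity argument of Warren [15]. Subtracting a supporting linear function extends (28) to every convex $g\in\mathcal L$ that depends on the coordinates in $\Lambda$. For a general $g$, both functions

$$
C\sum_{i<j\in\Lambda}|z_i-z_j|\pm g(z)
$$

are convex when $C$ is large. The drift of the sum is known exactly from (27). Applying (28) to both functions shows that the finite-variation part of $g(\varphi)$ equals $\mathcal Ag(0)\,ds$ on the set of times when the group coincides.

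Near any configuration, a function in $\mathcal L$ is a sum of such functions, one for each cluster. Together with (22), this proves that $\varphi$ is sticky modulo $T$ with the rates (7). The law is unique, so the whole family converges. For $\kappa=0$ the rates vanish, and the solution of (6) is coalescing Brownian motion. This proves Theorem 1. ∎

*Proof of Corollary 2.* By tightness, only finitely many index shifts matter. Let $\kappa<\infty$. At a step with $|d_n|\le r$, the two units jump in the same block with conditional probability at least $1-Cr-o(1)$, by Lemma 7. Their spikes then differ by $O(\varepsilon L)\ll\sqrt\varepsilon$. A coincidence with $|d_n|>r$ requires $\sigma d_n=o(1)$, and such steps have vanishing density by (24). Apply (25) and let $r\to0$. If $\kappa=\infty$, all steps with $\sigma d_n=o(1)$ have vanishing density.

For $0<\kappa<\infty$, the difference $Z$ is a time-changed Brownian motion. Let $\ell(s)$ be its total local time on $T\mathbb Z$. By (27), the time spent on $T\mathbb Z$ is $\ell/(4\theta(1{:}1))$. By (22) and the ergodic theorem for Brownian motion on the circle, the remaining time is asymptotic to $T\ell/(2D)$. This gives (8). The cases $\kappa=0$ and $\kappa=\infty$ are immediate. ∎

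## VI. Conclusions and discussions

We have obtained the joint phase dynamics of uncoupled FHN units in the SISR limit (2). Each phase diffuses with variance $\sigma^2D$ per cycle. Purely common noise merges the phases after a number of cycles of order $(\ln\varepsilon^{-1})^2$. This synchronization is fragile: an input correlation as high as $1-\sigma^2$ already gives independent limiting phases.

The quantities emphasized in Ref. [5] all enter the result. The distance $S$ to the boundary and the speeds on the two branches fix the widths of the transition laws. The mode of (13) satisfies $H=1+o(1)$, which is the distance matching condition to leading order. The ratios of departure and arrival speeds give the contraction factor $q_lq_r$ that holds a synchronized group together.

The result has several restrictions. It is asymptotic, and since $\sigma$ is only logarithmically small in $\varepsilon$, corrections may be appreciable at the parameter values used in simulations. The constant $\Gamma$ is defined by the explicit chain (4), but we have no closed form for it. We have not treated the symmetric case $a=0$, the collapse of the orbit at $y_*=0$, or a number of units that grows as $\sigma\to0$.

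## Appendix A: Escape estimates and reduction to the phase map

Consider $dx=(F(x)-y(t))dt+\sqrt\sigma\,dW$ up to the first time $t_e$ at which $x=0$. The input is adapted, with $|y|\le y_*+10w$ and $|\dot y|\le C\varepsilon$. Fix a small $\delta<(p-1)/4$ and put $t_0=\sigma^{-3}$.

Choose $R$ so large that a solution started above $-3$ reaches $-R$ before time $\varepsilon^{-2}$ with probability $O(\varepsilon^5)$. Errors of this order are harmless below, so we disregard that event. We use three small-noise facts.

**(A1)** From any point of $[-R,0]$, within time $t_0$ the solution either reaches $0$, or visits both $(-\infty,-p]$ and the $\delta$-neighborhood of $x_l(y)$. The failure probability is at most $e^{-c/\sigma^2}$.

**(A2)** From that neighborhood, it stays within $2\delta$ of $x_l(y)$ for time $2t_0$, except with probability $e^{-c/\sigma}$.

**(A3)** Let $y$ be in the critical range. After reaching $0$, the solution of (9) is positive from one time unit later onward, and the solution of (1) follows the deterministic fast flow to the $\delta$-neighborhood of $x_r$. Each statement fails with probability at most $e^{-c/\sigma}$.

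Facts (A2) and (A3) are standard [21]; for (A3), note that the drift at $0$ is close to $y_*>0$. For (A1), the process $(x-x_m(y))^2$ has drift at least $\sigma/2$ near the saddle. So a fixed neighborhood of the saddle is left in mean time $C/\sigma$. The deterministic flow then leads to $0$ or to the well in bounded time. In the well, the drift at $x\ge-p$ is at most $C\sqrt\sigma-c(x+p)$. By comparison with an Ornstein–Uhlenbeck process, $(-\infty,-p]$ is reached in time $C\ln\sigma^{-1}$ with probability at least $c$. Repeating this trial $c/\sigma^2$ times gives (A1).

*Proof of Lemma 3.* Here $U$ is formed with $F$. For frozen $y$, the mean first passage time is

$$
T_e(x)=\frac2\sigma\int_x^0\int_{-\infty}^ze^{2[U(z;y)-U(z';y)]/\sigma}\,dz'\,dz.
$$

Put $\lambda(y)=1/T_e(-p)$. Laplace's method gives $\lambda(-y_*)\asymp\varepsilon$. The derivative $\partial_y\ln T_e(-p)$ is $2/\sigma$ times the weighted mean of $z-z'$. This mean tends to $S$ uniformly in the critical range. In particular, $\lambda=\varepsilon e^{O(1/\sqrt\sigma)}$ there.

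Starting from $-p$, every bounded stopping time $\rho\le t_e$ satisfies

$$
\mathbb E[1-\lambda T_e(X_\rho)]=\lambda\,\mathbb E\rho. \tag{29}
$$

The function $1-\lambda T_e$ is increasing, vanishes at $-p$ and equals $1$ at $0$. For $z'\le z\le-p$, we have $U(z)-U(z')\le C\sqrt\sigma(z-z')-c(z-z')^2$. Hence $T_e(x)-T_e(-p)\le C\sigma^{-1/2}|x+p|$ for $x\le-p$. Taking $\rho=t\wedge t_e$ and using $\mathbb E|X_\rho|\le C$, we get

$$
\mathbb P(t_e\le t)\le\lambda(y)(t+t_0). \tag{30}
$$

By comparison, (30) also holds from any point below $-p$ and for any input that stays above $y$.

For the lower bound, let $\rho$ be the first time after $L-2t_0$ at which $X\le-p$, truncated at $t_e$ and at $L-t_0$. By (A1), (29) and (30),

$$
\mathbb P(t_e\le L-t_0)\ge\lambda(L-2t_0)(1-e^{-c/\sigma})-O(\varepsilon^5).
$$

Since $h(y)=\mathbb P(X_L^y\ge0)$ and $Le^{-c/\sigma}\to0$, fact (A3) completes the proof. ∎

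*Proof of Lemma 4.* We first control the slow variable. Choose $\tilde F=F$ on $(-\infty,-p+3\delta]$, with $\tilde F'\le-c$ everywhere and with bounded first and second derivatives. Let $\tilde X$ be the diffusion with drift $\tilde F-y$, and let $\bar x_l(y)$ be its stationary mean. Put $\bar x_r(y)=-\bar x_l(-y)$. Uniform contraction shows that $\bar x_l$ is uniformly Lipschitz and equals $x_l+O(\sqrt\sigma)$.

The Poisson equation for $\tilde X$ with right-hand side $\bar x_l(y)-x$ has a solution $g$ with $g(-p,y)=0$ and

$$
\partial_xg=\int_0^\infty\mathbb E\exp\left(\int_0^t\tilde F'(\tilde X)\right)dt.
$$

Both $\partial_xg$ and $\partial_x\partial_yg$ are bounded uniformly in $\sigma$. Along the solution of (1), up to $t_e$, Itô's formula gives

$$
\int(x-\bar x_l(y))\,dt=-\Delta g+\sqrt\sigma\int\partial_xg\,dW+\int(F-\tilde F)\,\partial_xg\,dt+\varepsilon\int(x+a)\,\partial_yg\,dt.
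$$

By (A1) and (A2), at any given time the probability that the unit has not escaped and $F(x)\ne\tilde F(x)$ is at most $e^{-c/\sigma}$. Over times of order $1/\varepsilon$, the supremum of $\varepsilon$ times the right-hand side therefore has mean at most $e^{-c/\sigma}$.

Stop the process also when $|y(t)-Y_l(\varepsilon t-u)|=1/(4L)$. By the inequalities of Gronwall and Markov, this happens before the escape and before the end of the window with negligible probability. We disregard this event as well.

Before the first tested block, $y\ge-y_*+c\sqrt\sigma$. By (A1), (A2) and (30), an escape during this time has probability at most $Ce^{-c/\sqrt\sigma}$.

Now consider a tested block $j$ that begins before the escape. Put $\bar y=Y_l(\hat t_j-u)$. A *mismatch* occurs if exactly one of the events "$x$ reaches $0$ in this block" and "$\Theta_j\ge\bar y$" holds. Let $X^\pm$ solve (9) in this block with $y=\bar y\mp1/L$. Let $\bar\lambda$ be the maximum of $\lambda$ over the critical range.

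Call the start of the block *good* if $x$ and $X^\pm$ stay within $3\delta$ of $-p$ during its first $t_0$ time units. In this region initial differences decay like $e^{-ct}$, while the inputs are ordered with a margin of $1/(2L)$. Since $e^{-ct_0}\ll1/L$, we have $X^-\le x\le X^+$ from time $t_0$ until the escape or the end of the block.

After a good start, a mismatch therefore forces $X^+$ to reach $0$ while $X^-_L<0$. By (30) and Lemma 3, this has probability at most

$$
\lambda(\bar y-1/L)(L+t_0)-h(\bar y+1/L)\le C\bar\lambda t_0.
$$

A bad start has probability at most $e^{-c/\sigma}$, and a mismatch then requires $x$ or $X^+$ to reach $0$. By (A1), $x$ visited $(-\infty,-p]$ in the $t_0$ time units before the block. So (30) bounds the probability of a hit in the first $2t_0$ time units by $C\bar\lambda t_0$. If there is no such hit, both processes visit $(-\infty,-p]$ between the times $t_0$ and $2t_0$, again by (A1). Each then reaches $0$ with conditional probability at most $2\bar\lambda L$.

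Thus the probability of a mismatch in block $j$ is at most $C\bar\lambda t_0$. There are at most $1/(\varepsilon L)$ tested blocks, so the total is at most $Ct_0e^{C/\sqrt\sigma}/L$, which is negligible. By (12), the event $J=u+w$ is also negligible.

Finally, (A3) brings the unit to the right branch at slow time $J+O(\varepsilon L)$, with $y=Y_l(J-u)+O(1/L)$. Solving for the new label gives (11). ∎

## Appendix B: Sensitivity of the escape path

We prove Lemma 5. Let $\mathcal G_m$ be the event that, for every integer $j\in[0,L]$, the path $\sqrt\sigma(W_{j+\cdot}-W_j)$ on $[0,m]$ is within uniform distance $1/m$ of a path $v$ with $\frac12\int\dot v^2\le\beta$. By Schilder's theorem [21] and a union bound, $\mathbb P(\mathcal G_m^c)\le e^{-(\beta+c_m)/\sigma}$ for small $\sigma$, with $c_m>0$.

It suffices to prove the inequality on $\mathcal G_m$ for some $m$ and all small $\sigma$. If this fails, there are counterexamples in $\mathcal G_m$ with $m\to\infty$ and $\sigma\to0$. Normalize them by $\|G\|_1=1$.

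The paths $X^\Theta$ are uniformly bounded. Indeed, the noise has bounded oscillation on unit intervals. The drift then prevents large negative values, and a path with a large positive value could not return to $0$ at time $L$.

Since $\ln G$ is uniformly Lipschitz, the set $\{G\ge\gamma/2\}$ is covered by a bounded number of unit intervals. After passing to a subsequence, it lies within bounded distance of finitely many of its points $t^{(1)},t^{(2)},\dots$, whose mutual distances diverge.

Shift time to one of these points and pass to a further subsequence. The paths converge locally uniformly to a bounded path $x(t)$ on a limiting interval, and $G$ converges to a positive integrable function $G_\infty$. With $U=U(\cdot\,;-y_*)$ formed from $F$, lower semicontinuity of the action gives

$$
\frac12\int(\dot x+U'(x))^2dt\le\beta,\qquad \dot G_\infty=U''(x)\,G_\infty. \tag{31}
$$

Expanding the square shows that $\dot x$ and $U'(x)$ are square integrable. So at an infinite end of the interval, $x$ tends to the well or to the saddle.

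The path cannot come from the saddle at $-\infty$, nor tend to the well at $+\infty$. In either case $G_\infty$ would grow exponentially, contradicting its integrability. At a finite left end $x=-p$, and at a finite right end $x=0$. In all cases, $x$ therefore starts at the well and reaches the saddle, possibly in infinite time.

The action up to the first arrival at the saddle equals

$$
\beta+\frac12\int(\dot x-U'(x))^2dt.
$$

By (31), $\dot x=U'(x)$ on this part of the path. Such a motion takes infinite time at both ends. Hence the interval is $\mathbb R$, and $x$ is the uphill orbit from the well to the saddle.

Both $\dot x$ and $G_\infty$ solve the linear equation in (31). Thus $G_\infty=\mathsf m\,\dot x/S$, where $\mathsf m=\int G_\infty$, and

$$
\int G_\infty^2\,dt=\frac{\mathsf m^2}{S^2}\int U'(x)\,dx=\frac{\mathsf m^2\beta}{2S^2}.
$$

The masses $\mathsf m$ belonging to the different points sum to at most $1$. The region $\{G<\gamma/2\}$ contributes at most $\gamma/2$ to $\|G\|_2^2$. Hence $\limsup\|G\|_2^2\le\beta/(2S^2)+\gamma/2$, a contradiction. ∎

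## Appendix C: Limiting chain of phase differences

We prove Lemma 8. In (4) we have $\mathbb E\Xi=d/b$, so the chain is a martingale and $\mathbb E|d_n|$ is nondecreasing. Put $e_\alpha(d)=\mathbb E|d'|-|d|$. Then $V_\alpha(d)-|d|$ is the expected sum of these quantities along the chain.

For $d>0$, put $v=d/b$ and $t_1=qv/(1+q)$. Since $\mathbb P(\Xi\le t)\le e^{t-v}$,

$$
e_\alpha(d)=2\hat b\int_0^{t_1}\mathbb P(\Xi\le t)\,dt\le C(1-e^{-v})\,e^{t_1-v}.
$$

On $[t_1,t_1+1]$, the density of $\Xi$ is at least $c(1-e^{-v})e^{t_1-v}$, and the corresponding outcomes satisfy $0\le d'\le\hat b$. Call a step with $\Xi>0$ a *split*. We have shown that

$$
e_\alpha(d)\le C\,\mathbb P(\text{the step is a split and }|d'|\le\hat b_\alpha).
$$

Without splits, $|d_n|$ is multiplied by $q_lq_r<1$ every two steps. The probability of never splitting from $d$ is therefore at least $e^{-C|d|}$. After each split with $|d'|\le\hat b_\alpha$, there is thus probability at least $c$ that no further split occurs. The expected number of such splits is at most a constant times the probability of a first split, which is at most $C\min\{1,|d|\}$. This proves the bounds on $V_\alpha$. Harmonicity follows by monotone convergence.

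For the Lipschitz property, take a unit Poisson process on $\mathbb R\times(0,\infty)$. Let $\mathcal J(u)$ be the first time $t$ at which it has a point below the curve $b^{-1}e^{(t-u)/b}$. By the computation in Lemma 7(b), the random map $u\mapsto u+(1+q)(\mathcal J(u)-u)$ moves the difference of any two points according to (4). Apply independent maps of alternating types to the three points $0$, $d$ and $d+x$. The triangle inequality gives

$$
|V_\alpha(d+x)-V_\alpha(d)|\le V_\alpha(x)\le C|x|.
$$

Finally, as $d\to\infty$, the variable $\Xi-d/b$ converges to a logistic law and $e_\alpha(d)\to0$. The functions $\tilde V_\alpha(K+\cdot)$, where $\tilde V_\alpha=V_\alpha-|d|$, are bounded and equicontinuous. Any joint subsequential limits as $K\to\infty$ are convolutions of one another with logistic densities. Each is thus a bounded continuous harmonic function of a random walk with an everywhere positive density. By the Choquet–Deny theorem [22], such a function is constant, and the two constants agree. This proves the last statement. ∎
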